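# Overcorrection and Sign Reversal after Confounder Ranking in High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect estimate obtained when covariates are ranked by the Bross score and the top few are adjusted for in the same sample, as in the high-dimensional propensity score (hdPS) method and its extension by Haris and Platt. We show that this estimate is biased even when every true confounder is retained, and we determine the bias. Suppose that $K$ of $p$ irrelevant covariates are kept with $n$ subjects. When the three are proportional, we find the limit of the least squares estimate for a general ranking based on marginal correlations. When $K/p\to0$, the covariates kept by the Bross ranking act as a single collider, and confidence intervals fail once $K\log(p/K)$ is of order $\sqrt n$. In a randomized trial with $K\log^2(p/K)/n\to\lambda$, adjustment turns a $\mathcal N(h,1)$ test statistic into a $\mathcal N\{(1-\lambda)h,\,1-\lambda+\lambda^2\}$ statistic. The test has no local power at $\lambda=1$ and points in the wrong direction beyond it.

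## 1 Introduction

An observational study can estimate the effect of an exposure only if it accounts for confounding. Health databases offer thousands of candidate covariates, so the adjustment set is often chosen automatically. The hdPS method (Schneeweiss et al., 2009) ranks binary covariates by the formula of Bross (1966) and keeps the highest ranked. Haris and Platt (2021) extend this score to general covariates and study its efficient estimation. In their data analysis, the selected covariates then enter a linear regression of the outcome on the exposure.

The cut-off is left to the user. A generous one seems prudent, since a missed confounder causes bias while an irrelevant covariate chosen in advance costs only precision. But the irrelevant covariates that pass the cut-off are those that look most like confounders in the sample at hand. What does adjusting for them do to the effect estimate?

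That selected noise can distort a regression is well known. Freedman (1983) showed that screening on the outcome inflates measures of fit. Fan, Guo and Hao (2012) showed that it biases the residual variance downward, by a term of order at most $K\log p/n$. For treatment effects, Belloni, Chernozhukov and Hansen (2014) give sparsity conditions under which double selection is valid. Closest to our work, Wang, He and Xu (2020) identify an over-fitting bias in the refitted treatment coefficient and reduce it by repeated data splitting. Fisher (2020) studies an analyst who picks one covariate to maximize the estimate, and Hu and Yang (2026) study deliberate searches for variables that reverse a sign. To our knowledge, the direction and size of the bias caused by a confounder ranking, and the distribution of the resulting test, have not been determined.

In this paper we determine them. We first prove an exact finite-sample decomposition that separates the effect of the selected noise from that of the true confounders. We then obtain the limiting estimate for a general class of rankings, allowing binary covariates. For the Bross ranking we find sharp thresholds for loss of coverage and for sign reversal. When associations are weak, its bias is nearly as large as that of an analyst who searches all adjustment sets of size $K$.

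## 2 Ranking Followed by Adjustment

### 2.1 Motivation

For each of $n$ subjects we observe an exposure $E$, an outcome $O$ and relevant covariates $X\in\mathbb R^s$. We also observe $p$ *spurious* covariates. These form the columns $C_1,\dots,C_p$ of an $n\times p$ matrix $C$ that is independent of all the $(E_i,O_i,X_i)$.

For a binary exposure, the difference score of Haris and Platt (2021) is
$$\phi_j=\mathbb E\{\tau_j(C_{ij})\mid E_i=1\}-\mathbb E\{\tau_j(C_{ij})\mid E_i=0\},\qquad \tau_j(c)=\mathbb E(O_i\mid C_{ij}=c).$$
Let $Z_j$ and $W_j$ be $\sqrt n$ times the sample correlations of $C_j$ with $E$ and $O$, and put $y_j=(Z_j,W_j)^\top$. Fit $\tau_j$ and the marginal propensity score by least squares lines, which are saturated fits for a binary covariate. The plug-in and one-step estimators of the score then both equal
$$\hat\phi_j=\frac{\hat\sigma_O}{\hat\sigma_E}\,\frac{Z_jW_j}{n},$$
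where $\hat\sigma$ denotes a sample standard deviation with divisor $n$. We therefore call the ranking by $|Z_jW_j|$ the *Bross ranking*.

Let $r$ be the crude correlation of $E$ and $O$. Adjusting for $C_j$ moves the crude estimate by about $-(\hat\sigma_O/\hat\sigma_E)Z_j(W_j-rZ_j)/n$, which has mean zero for a covariate chosen in advance. However, $Z_j$ and $W_j$ have correlation close to $r$. The largest scores therefore occur near the line $W_j=\operatorname{sgn}(r)Z_j$, where every move has the sign of $-r$. The moves accumulate, whether $r$ arises from a true effect or from confounding that $X$ has already removed.

### 2.2 An Exact Decomposition

For a set $A$ of covariates, let $\Lambda_A$ be the $2\times2$ matrix of residual sums of squares and products of $(E,O)$ after regression on $A$ and an intercept. Define
$$\hat\Omega_A=(n-|A|-4)\Lambda_A^{-1},\qquad \hat\theta_A=-(\hat\Omega_A)_{12}/(\hat\Omega_A)_{22}.$$
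Then $\hat\theta_A$ is the least squares coefficient of $E$ adjusted for $A$. Equivalently, it is the coefficient adjusted for the propensity score fitted linearly on $A$. We write $T_A$ for its usual $t$-statistic.

Let $S$ be the set of selected spurious covariates. We study $\hat\theta_{X\cup S}$, so the procedure is granted all the relevant covariates. The following identity is proved in Appendix A.

**Theorem 1.** *Fix any values of $(E_i,O_i,X_i)$ with nonsingular sample covariance matrix. Let the rows of $C$ be i.i.d. normal with any nonsingular covariance. Let $S$, with $|S|\le n-s-5$, be any function of the sample covariance matrix $\hat\Sigma$ of $(E,O,C)$. Then*
$$\mathbb E(\hat\Omega_{X\cup S}\mid\hat\Sigma)=\hat\Omega_X+(\hat\Omega_S-\hat\Omega_\emptyset).$$

On the precision scale, selection thus adds a term that does not involve $X$. Better measurement of the true confounders cannot remove it.

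## 3 Large-Sample Behaviour of the Adjusted Estimate

We use the following conditions.

**Condition 1.** The $(E_i,O_i,X_i)$ are i.i.d. from a fixed law with finite, nonsingular covariance matrix. Units are chosen so that $E$ and $O$ have variance one.

**Condition 2.** The entries of $C$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

**Condition 3.** The rows of $C$ are i.i.d. $\mathcal N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$. There are constants $\rho_0<1$ and $c_0$ with $\max_{j\ne k}|\Sigma_{jk}|\le\rho_0$ and $\max_j\sum_k\Sigma_{jk}^2\le c_0$.

The procedure is unchanged by standardizing a covariate, so Condition 2 covers binary covariates with prevalences bounded away from 0 and 1. Condition 3 covers autoregressive correlation.

Let $\Gamma$ be the correlation matrix of $(E,O)$. Let $\Omega$ be the inverse of their residual covariance matrix after linear projection on $X$. The target is $\theta=-\Omega_{12}/\Omega_{22}$, which is the causal effect if the outcome model is linear and $X$ controls confounding. Write $\sigma^2=1/\Omega_{22}$ for the residual variance of $O$ given $(E,X)$, and $\varsigma^2$ for that of $E$ given $X$.

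From now on $S$ consists of the $K$ highest ranked spurious covariates. If each coordinate of $X$ is correlated with both $E$ and $O$, its Bross score has a nonzero limit, whereas $\max_j|\hat\phi_j|\to0$ in all regimes below. Ranking all $s+p$ covariates and keeping $s+K$ then returns $X\cup S$ with probability tending to one.

### 3.1 General Marginal Rankings

A *marginal ranking* orders covariates by $g_n(y_j)$. Here $g_n$ may depend on the exposures and outcomes, and almost surely converges locally uniformly to a continuous nonrandom $g$. We require $g(y)$ to have no atoms when $y=(Z,W)^\top\sim\mathcal N(0,\Gamma)$.

The Bross ranking has $g=|zw|$. The ratio score of Haris and Platt, which is the Bross multiplier for binary data, is estimated by
$$\hat\psi_j=\frac{\bar O+(1-\bar E)\hat\phi_j}{\bar O-\bar E\hat\phi_j}$$
when $E$ is coded 0 or 1. If $\mathbb EO\neq0$, ranking by $|\hat\psi_j-1|$ or $|\log\hat\psi_j|$ therefore has the same $g$.

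**Theorem 2.** *Assume Conditions 1 and 2, with $K/n\to\kappa\in(0,1)$ and $K/p\to q\in(0,1)$. For a marginal ranking, choose $t$ with $P\{g(y)>t\}=q$ and put*
$$B=\Gamma^{-1}\,\mathbb E\{yy^\top\mid g(y)>t\}\,\Gamma^{-1}-\Gamma^{-1}.$$
*Then, in probability, $\hat\Omega_{X\cup S}\to\Omega+\kappa B$ and*
$$\hat\theta_{X\cup S}\to\theta_\infty=\frac{\theta-\kappa\sigma^2B_{12}}{1+\kappa\sigma^2B_{22}}.\tag{1}$$

The variable $\xi=(W-rZ)/\sqrt{1-r^2}$ measures a covariate's association with the outcome given the exposure. We say that a ranking *favours outcome predictors* if $\mathbb E\{\xi^2\mid g(y)>t\}>1$.

**Corollary 1.** *If the ranking favours outcome predictors, then $B_{22}>0$ and*
$$\theta_\infty=(1-\omega)\theta+\omega\theta^*,\qquad \theta^*=-\frac{B_{12}}{B_{22}},\qquad\omega=\frac{\kappa\sigma^2B_{22}}{1+\kappa\sigma^2B_{22}}\in(0,1).$$
*The point $\theta^*$ depends only on $g$, $q$ and $r$, and the estimate is consistent only if $\theta=\theta^*$.*

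No such ranking escapes the bias. What distinguishes the Bross ranking is the position of $\theta^*$. Let $k_\nu(u)=\int_0^\infty e^{-u\cosh x}\cosh(\nu x)\,dx$ be the modified Bessel function of the second kind.

**Corollary 2.** *For the Bross ranking, with $u=t/(1-r^2)$ and $c=2u/(\pi q\sqrt{1-r^2})$,*
$$\begin{aligned}B_{12}&=c\{\sinh(ru)k_1(u)-r\cosh(ru)k_0(u)\},\\ B_{22}&=c\{\cosh(ru)k_0(u)-r\sinh(ru)k_1(u)\}.\end{aligned}\tag{2}$$
*If $\theta=r\ne0$, as in a randomized trial, then $\theta_\infty-\theta$ has the sign of $-\theta$ for every $q$. If $r\neq0$ and $q\le0.2$, then $B_{22}>0$ and $\theta^*$ has the sign of $-r$.*

In particular, an ineffective exposure that looks harmful through confounding will look protective after adjustment.

**Comment 1.** Ranking on the exposure alone, $g=|z|$, gives $B_{12}=B_{22}=0$ and no bias. Ranking on the outcome alone, $g=|w|$, gives $\theta^*=0$. The change-in-estimate ranking, $g=|z(w-rz)|$, gives $\theta^*=r$ and so restores part of the confounding.

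**Comment 2.** The discarded covariates can be used to undo the bias. With $\hat\Gamma$ the sample version of $\Gamma$, the proof of Theorem 2 shows that
$$\hat\Omega_{X\cup S}+\frac1n\sum_{j\notin S}\big(\hat\Gamma^{-1}y_jy_j^\top\hat\Gamma^{-1}-\hat\Gamma^{-1}\big)\to\Omega.\tag{3}$$
This estimates $\theta$ consistently without knowledge of which retained covariates are real. It does rely on the independence in Condition 2.

### 3.2 Retaining a Small Fraction of the Covariates

We now let $L=\log(p/K)$ diverge and allow correlated covariates. The remaining proofs are in Appendix B.

**Theorem 3.** *Assume Conditions 1 and 3, with $r\neq0$, $K\to\infty$, $K=o(n)$, $L\to\infty$ and $\log^3p=o(n)$. Put $\gamma_n=KL/n$ and $v=(1,\operatorname{sgn}r)^\top$.*

*(a) For the Bross ranking,*
$$n\Lambda_{X\cup S}^{-1}=n\Lambda_X^{-1}+\frac{\gamma_n}{1+|r|}\{vv^\top+o_p(1)\},\tag{4}$$
$$\hat\theta_{X\cup S}-\hat\theta_X=-\frac{\sigma^2\gamma_n}{1+|r|+\sigma^2\gamma_n}\{\theta+\operatorname{sgn}r+o_p(1)\}.\tag{5}$$

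*(b) If $\gamma_n\to0$, then over all sets $A$ of spurious covariates,*
$$\max_{|A|\le K}|\hat\theta_{X\cup A}-\hat\theta_X|\le\{1+o_p(1)\}\gamma_n\sigma/\varsigma.$$

**Corollary 3.** *Under the assumptions of Theorem 3(a), suppose that $\theta\ne-\operatorname{sgn}r$ and that $(\hat\theta_X-\theta)/\mathrm{se}(\hat\theta_X)\to\mathcal N(0,1)$ for the usual standard error. If $KL/\sqrt n\to c<\infty$, then*
$$\frac{\hat\theta_{X\cup S}-\theta}{\mathrm{se}(\hat\theta_{X\cup S})}\to\mathcal N(-c\,\eta,1),\qquad\eta=\frac{\sigma\varsigma(\theta+\operatorname{sgn}r)}{1+|r|}.$$
*If $KL/\sqrt n\to\infty$, the coverage of the usual confidence interval tends to zero.*

**Comment 3.** Adjusting for one variable $c\{E+\operatorname{sgn}(r)O\}+\varepsilon$, where $\varepsilon$ is independent noise of variance one, adds $c^2vv^\top$ to $\Omega$. By (4), the selected noise acts as this collider with $c^2=\gamma_n/(1+|r|)$.

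**Comment 4.** When $\gamma_n\to0$, the Bross ranking attains the fraction $|\eta|$ of the bound in (b). In a randomized trial with $s=0$, this fraction is $\sqrt{1-r^2}$. In the same trial, if $\gamma_n\to\gamma$, the limiting estimate has the wrong sign exactly when $\gamma>|r|/(1-|r|)$.

### 3.3 Testing in a Randomized Trial

Theorem 3 excludes effects of order $n^{-1/2}$, which determine the power of a test. For these the threshold involves a second logarithm.

**Theorem 4.** *Let $s=0$, let the entries of $C$ be i.i.d. $\mathcal N(0,1)$, and use the Bross ranking. The law of the exposures and outcomes may vary with $n$, subject to $T_\emptyset\to\mathcal N(h,1)$.*

*(a) If $K\to\infty$, $L\to\infty$ and $KL^2/n\to\lambda\in[0,\infty)$, then*
$$T_S\to\mathcal N\{(1-\lambda)h,\ 1-\lambda+\lambda^2\}.$$

*(b) If $K/n\to\kappa\in(0,1)$ and $K/p\to q\in(0,1)$, define $t$, $\mu$ and $\lambda$ by*
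$$q=\frac2\pi\int_t^\infty k_0,\qquad\mu=\kappa+\frac{2\kappa}{\pi q}\,tk_0(t),\qquad\lambda=\mu+\frac{2\kappa}{\pi q}\,t^2k_1(t).$$
*Then $T_S\to\mathcal N(ah,a^2+b^2)$, where*
$$a=\sqrt{1-\kappa}\,\Big(1-\frac{\lambda-\mu}{1-\kappa+\mu}\Big),\qquad b^2=\frac{(1-\kappa)\lambda+\mu^2}{(1-\kappa+\mu)^2}.$$

In (a) the test is conservative for $0<\lambda<1$. At $\lambda=1$ it has the correct size, but its power equals its size against every local alternative. For $\lambda>1$ it rejects too often under the null, and under an alternative it rejects more often in the wrong direction than in the right one. Since $K/n\to0$ here, $K$ covariates chosen at random would have no asymptotic effect.

## 4 Numerical Illustrations

The values in this section are evaluations of the limit formulas, not simulations.

### 4.1 A Randomized Trial

We take $t=2$ in Theorem 4(b), so that 6.2% of the spurious covariates are kept, and $h=2.8$, so that the unadjusted test has power 0.80. In Table 1, power is the probability of rejecting in the correct direction at the two-sided 5% level. The ratio $\theta_\infty/\theta$ is the limit given by (1) as $\theta=r\to0$.

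**Table 1.** Effect of adjusting for selected noise in a randomized trial.

| $p/n$ | $K/n$ | $\theta_\infty/\theta$ | Power, Bross ranking | Power, $K$ random covariates |
|---|---|---|---|---|
| 0.1 | 0.006 | 0.96 | 0.77 | 0.80 |
| 1 | 0.06 | 0.69 | 0.46 | 0.77 |
| 2 | 0.12 | 0.45 | 0.20 | 0.75 |
| 5 | 0.31 | −0.03 | 0.02 | 0.64 |
| 10 | 0.62 | −0.45 | 0.005 | 0.41 |

### 4.2 A Confounded Null Effect

Let $\theta=0$, and let one confounder have correlation $\sqrt{0.2}$ with each of $E$ and $O$. Then $r=0.2$ and $\sigma^2=0.8$. With $p=n$ and 7.2% of the spurious covariates kept ($u=2$), equations (1) and (2) give $\theta_\infty=-0.031$. At $n=10{,}000$ this is about three standard errors below the true value.

## 5 Conclusion

Irrelevant covariates retained by a confounder ranking bias the effect estimate by a computable amount. For the Bross ranking with a selective cut-off, the bias overcorrects confounding and can reverse a true effect. Within the class of Theorem 2, no score that favours outcome predictors avoids bias. Ranking on one part of the sample and estimating on another does avoid it, in line with the recommendations of Fan et al. (2012) and Wang et al. (2020).

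Our results concern linear fits, least squares adjustment, and spurious covariates that are independent of the relevant ones. Theorems 1, 3 and 4 also assume that the spurious covariates are normal. Logistic propensity models, nonparametric scores and very rare binary codes remain to be analyzed.

## Appendix A

This appendix sets up the algebra used throughout, and proves Theorems 1 and 2 and their consequences.

### A.1 Preliminaries

Let $\hat r=\hat\Gamma_{12}$, and let $e,o\in\mathbb R^n$ be the centred exposure and outcome vectors scaled to unit length. Let $Y$ have $d=s+3$ columns: the centred values of $E$, $O$ and $X$, followed by $\mathbf 1$. Choose an orthogonal matrix $[Q,Q_\perp]$ such that $Q$ spans the columns of $Y$ and has first two columns $[e,o]\hat\Gamma^{-1/2}$.

Put $G=Q^\top C$ and $R=Q_\perp^\top C$. A subscript $j$ or $A$ on these matrices selects columns. Let $F=[F_1,F_2]$ be the first two rows of $\sqrt n(Q^\top Y)^{-1}$, with $F_1$ square. Since $Q^\top Y$ is block triangular, $F_1=\operatorname{diag}(\hat\sigma_E,\hat\sigma_O)^{-1}\hat\Gamma^{-1/2}$. If $\hat\sigma_j$ is the sample standard deviation of $C_j$, then
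$$y_j=\hat\Gamma^{1/2}(G_{1j},G_{2j})^\top/\hat\sigma_j.\tag{6}$$

**Lemma 1.** *Let $P_A$ project onto the orthogonal complement of the columns of $C_A$, and let $[Y,C_A]$ have full column rank. With $M_A=G_A(R_A^\top R_A)^{-1}G_A^\top$,*
$$I+M_A=(Q^\top P_AQ)^{-1},\qquad n\Lambda_{X\cup A}^{-1}=F(I+M_A)F^\top.$$
*In particular, $M_A$ depends only on the span of $C_A$, and it increases with $A$ in the positive semidefinite order.*

*Proof.* We have $Q^\top P_AQ=I-G_A(G_A^\top G_A+R_A^\top R_A)^{-1}G_A^\top$, so the first identity is Woodbury's. By block inversion, $\Lambda_{X\cup A}^{-1}$ is the leading $2\times2$ block of the inverse Gram matrix of $[Y,C_A]$, and hence of $(Y^\top P_AY)^{-1}$. Now substitute $Y=Q(Q^\top Y)$. ∎

The lemma also holds in a *centred form*, in which we centre $C$, omit $\mathbf 1$ from $Y$ and work in $\mathbf 1^\perp$.

Under Condition 1, almost surely $FF^\top\to\Omega$ and $F_1\to\Gamma^{-1/2}$. Finite second moments also give $\max_i|Q_i|\to0$ for the rows $Q_i$ of $Q$. In the proofs of Theorems 2 and 3 we condition on such a sequence of $(E_i,O_i,X_i)$.

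### A.2 Proof of Theorem 1

Use the centred form, and put $k=|S|$ and $\nu=n-s-k-4$. Let $R_0$ be the $(n-3)\times k$ matrix of the coordinates of $C_S$ orthogonal to $e$ and $o$, that is, the last $s$ rows of $G_S$ stacked on $R_S$.

Rotations fixing $\mathbf 1$, $e$ and $o$ preserve both the law of $C$ and the value of $\hat\Sigma$. Given $\hat\Sigma$, the matrix $U=R_0(R_0^\top R_0)^{-1/2}$ is therefore uniform among matrices with orthonormal columns. Let $U_1$ be its first $s$ rows and $U_2$ the rest. Let $H$ be the first two rows of $G_S(R_0^\top R_0)^{-1/2}$, which is a function of $\hat\Sigma$. Lemma 1 gives
$$n\Lambda_{X\cup S}^{-1}=n\Lambda_X^{-1}+(F_1H+F_2U_1)(U_2^\top U_2)^{-1}(F_1H+F_2U_1)^\top.$$
Applied without $X$ or without $S$, it gives
$$F_1HH^\top F_1^\top=n(\Lambda_S^{-1}-\Lambda_\emptyset^{-1}),\qquad F_2F_2^\top=n(\Lambda_X^{-1}-\Lambda_\emptyset^{-1}).$$

The cross terms have mean zero, by the symmetry $U_1\mapsto-U_1$. Write $U=N(N^\top N)^{-1/2}$ for a standard normal matrix $N$, partitioned like $U$. The mean of the inverse Wishart law gives
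$$\mathbb E\,U_1(U_2^\top U_2)^{-1}U_1^\top=\mathbb E\,N_1(N_2^\top N_2)^{-1}N_1^\top=(k/\nu)I_s.$$
By invariance, $\mathbb E(U_2^\top U_2)^{-1}$ is a multiple of $I_k$. Multiplying $U_1^\top U_1+U_2^\top U_2=I_k$ by $(U_2^\top U_2)^{-1}$ and taking traces shows that the multiple is $1+s/\nu$. Hence
$$\nu\,\mathbb E(\Lambda_{X\cup S}^{-1}\mid\hat\Sigma)=(\nu+k)\Lambda_X^{-1}+(\nu+s)\Lambda_S^{-1}-(\nu+s+k)\Lambda_\emptyset^{-1},$$
which is the assertion. ∎

### A.3 Proof of Theorem 2

We first select by a fixed threshold $t'$. Put $q'=P\{g(y)>t'\}$, and assume $\kappa'=\kappa q'/q\in(0,1)$. Let $I_j=1\{g_n(y_j)>t'\}$ and $A=\{j:I_j=1\}$. The pairs $(I_j,C_j)$ are independent. All error terms below are uniform in $j$.

*Step 1: one covariate.* By Lindeberg's theorem, $G_j\to\mathcal N(0,I_d)$. Moreover, $G_j$ has bounded moments and $\max_j|\hat\sigma_j-1|\to0$ in probability. By (6), $\mathbb EI_j\to q'$ and
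$$\mathbb E(I_jG_jG_j^\top)\to N:=q'\operatorname{diag}\big(\Gamma^{-1/2}\mathbb E\{yy^\top\mid g(y)>t'\}\Gamma^{-1/2},\ I_{d-2}\big).$$
We claim that
$$\|\mathbb E(I_jC_jG_j^\top)-QN\|\to0.\tag{7}$$

Only the component orthogonal to $Q$ remains to be bounded. For smooth, compactly supported $f$, Taylor expansion in $C_{ij}$ gives
$$\mathbb E\{C_{ij}f(G_j)\}=Q_i\,\mathbb E\nabla f(G_j)+O(|Q_i|^2).$$
Thus $|Q_\perp^\top\mathbb E\{C_jf(G_j)\}|^2=O(\sum_i|Q_i|^4)\to0$. Each coordinate of $I_jG_j$ can be approximated by such an $f(G_j)$ with arbitrarily small limiting $L^2$ error. Bessel's inequality gives $|\mathbb E(C_j\zeta)|^2\le\mathbb E\zeta^2$ for every scalar variable $\zeta$, so (7) follows.

*Step 2: leaving one covariate out.* This is a standard device of random matrix theory; see Silverstein and Bai (1995). Write $P=P_A$, $P_j=P_{A\setminus\{j\}}$ and $d_j=C_j^\top P_jC_j$. As $P_j$ is independent of $C_j$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
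$$\Pr(|d_j-\operatorname{tr}P_j|>\epsilon n)\le2e^{-c\epsilon^2n}\qquad(0<\epsilon<1).$$
Also $\operatorname{tr}P_j\ge n-|A|$, and $|A|/n$ concentrates exponentially near $\kappa'$. Outside an event of exponentially small probability, all $d_j$ are therefore positive. The columns of $C_A$ are then linearly independent, and $\max_j|d_j/n-(1-\kappa')|\le2\epsilon$ for any fixed small $\epsilon$.

The vectors $P_jC_j/d_j$, $j\in A$, form the dual basis of these columns. Hence
$$I-Q^\top PQ=\sum_jI_j\,Q^\top P_jC_jG_j^\top/d_j.$$
The left side is bounded, and the numerators have bounded second moments. Replacing each $d_j$ by $n(1-\kappa')$ thus leaves a difference between the two sides that tends to zero in probability and is bounded in $L^2$. Taking expectations and using (7),
$$I-\mathbb E\,Q^\top PQ=\frac1{n(1-\kappa')}\sum_j\mathbb E(Q^\top P_jQ)\,N+o(1).\tag{8}$$

When $d_j>0$ we have $P_j-P=I_jP_jC_jC_j^\top P_j/d_j$, so $\mathbb E\|Q^\top(P_j-P)Q\|^2=O(n^{-2})$. This allows us to replace $P_j$ by $P$ in (8). By the Efron–Stein inequality, it also shows that the entries of $Q^\top PQ$ have variance $O(p/n^2)\to0$. Consequently
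$$I+M_A=(Q^\top PQ)^{-1}\to I+\frac{\kappa}{q(1-\kappa')}N$$
in probability.

*Step 3: the top $K$.* With probability tending to one, $S$ lies between the threshold sets with $q'=q\pm\epsilon$. By the monotonicity in Lemma 1, letting $\epsilon\to0$ shows that the last limit holds for $S$ with $q'=q$. Multiplying by $(1-\kappa)F$ and $F^\top$ gives $\hat\Omega_{X\cup S}\to\Omega+\kappa B$. This limit is at least $(1-\kappa)\Omega$, so (1) follows.

Step 1, Chebyshev's inequality and the same bracketing give
$$\frac1n\sum_{j\notin S}y_jy_j^\top\to\frac\kappa q\,\Gamma-\kappa\,\mathbb E\{yy^\top\mid g(y)>t\}.$$
The added term in (3) therefore tends to $-\kappa B$. ∎

### A.4 Proofs of Corollaries 1 and 2

The second coordinate of $\Gamma^{-1}y$ is $\xi/\sqrt{1-r^2}$, and $(1,r)\Gamma^{-1}y=Z$. Hence
$$B_{22}=\frac{\mathbb E(\xi^2\mid g>t)-1}{1-r^2},\qquad B_{12}+rB_{22}=\frac{\mathbb E(Z\xi\mid g>t)}{\sqrt{1-r^2}}.$$
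Corollary 1 now follows from (1). If $\varphi$ is the density of $y$, we also have $qB=\int_{g>t}\nabla^2\varphi$. These identities and the independence of $Z$ and $\xi$ give Comment 1.

For $g=|zw|$, integrate first in $w$ and use the evenness of $\varphi$. With $\varphi_\pm=\varphi(z,\pm t/z)$,
$$qB_{12}=\frac2{1-r^2}\int_0^\infty\{(z-rt/z)\varphi_+-(z+rt/z)\varphi_-\}\,dz,$$
$$qB_{22}=\frac2{1-r^2}\int_0^\infty\{(t/z-rz)\varphi_++(t/z+rz)\varphi_-\}\,dz.$$
The substitution $z=\sqrt t\,e^{x/2}$ turns $\varphi_\pm$ into $e^{-u\cosh x\pm ru}/(2\pi\sqrt{1-r^2})$ and yields (2). In particular, $B_{12}+rB_{22}=c(1-r^2)\sinh(ru)k_1(u)$ has the sign of $r$. By (1), this proves the claim for $\theta=r$.

For the last claim, take $r>0$ by symmetry, and suppose first that $t\ge1$. Then $ru\ge r/(1-r^2)>\operatorname{artanh}r$. Since $k_1>k_0$, we get $B_{12}>0$. Next,
$$\sqrt u\,e^uk_0(u)=\int_0^\infty e^{-x}(2x+x^2/u)^{-1/2}dx$$
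is increasing in $u$, and $k_0'=-k_1$. Hence $k_1/k_0\le1+1/(2u)$. This gives $rk_1/k_0\le r(3-r^2)/2<1$, so $B_{22}>0$.

Finally, $\partial_r\varphi=\partial_z\partial_w\varphi$, so the positivity of $B_{12}$ at $t=1$ shows that $P(|ZW|>1)$ increases with $r>0$. At $r=0$ it equals $(2/\pi)\int_1^\infty k_0\approx0.209$. Thus $q\le0.2$ implies $t\ge1$. ∎

## Appendix B

This appendix proves Theorems 3 and 4. We use three known facts.

1. If $\mathcal S\sim\mathrm{Wishart}_k(m,\Sigma)$ with $m\ge k$, $G$ is a fixed $d\times k$ matrix of rank $d$, and $J=G\Sigma^{-1}G^\top$, then $G\mathcal S^{-1}G^\top=J^{1/2}\mathcal W^{-1}J^{1/2}$ with $\mathcal W\sim\mathrm{Wishart}_d(m-k+d,I)$ (Muirhead, 1982, Theorem 3.2.11).
2. $P(\chi^2_m>m+2\sqrt{mx}+2x)\le e^{-x}$ (Laurent and Massart, 2000).
3. If $\mathcal W\sim\mathrm{Wishart}_d(m,I)$, then $P\{\lambda_{\min}(\mathcal W)^{1/2}<\sqrt m-\sqrt d-x\}\le e^{-x^2/2}$ (Davidson and Szarek, 2001).

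Throughout, $V_0$ is standard exponential and $\Theta$ is an independent uniform angle.

### B.1 Proof of Theorem 3 and Corollary 3

Changing the sign of $O$ if necessary, assume $r>0$. The rows of $G$ and $R$ are independent $\mathcal N(0,\Sigma)$ vectors. Put $G_j^\pm=(G_{1j}\pm G_{2j})/\sqrt2$. By (6), $Z_jW_j=D_j/\hat\sigma_j^2$, where
$$D_j=\tfrac12\{(1+\hat r)(G_j^+)^2-(1-\hat r)(G_j^-)^2\}.$$
Polar coordinates show that $D_j$ is distributed as $V_0(\hat r+\sin\Theta)$. Thus
$$\bar q(t):=P(|D_j|>t)=\mathbb E\,e^{-t/|\hat r+\sin\Theta|},\qquad\log\bar q(t)\sim-\frac t{1+r}\quad(n,t\to\infty).$$
Let $A(t)=\{j:|D_j|>t\}$.

We will use Mehler's formula. If $w_\ell$ is the squared norm of the degree-$\ell$ Hermite component of $f$, then
$$\mathbb E\{f(G_j^+,G_j^-)f(G_k^+,G_k^-)\}=\sum_{\ell\ge0}w_\ell\Sigma_{jk}^\ell.$$
The indicator of $|D_j|>t$ is even, so it has $w_1=0$. Therefore $\operatorname{Var}|A(t)|\le c_0p\bar q(t)$.

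*Step 1: reduction to thresholds.* Choose $t'$ and $t''$ with $p\bar q(t')=K-K^{3/4}$ and $p\bar q(t'')=K+K^{3/4}$. With probability tending to one, $|A(t')|<K<|A(t'')|$ and $\max_{j,k}\hat\sigma_j^2/\hat\sigma_k^2\le c_n$, for some $c_n=1+O(\sqrt{\log p/n})$. On this event,
$$A(c_nt')\subseteq S\subseteq A(t''/c_n).$$
Jensen's inequality gives $\bar q(c_nt)\ge\bar q(t)^{c_n}$, and $(c_n-1)L\to0$. So both bracketing thresholds satisfy $p\bar q(t)\sim K$.

By monotonicity it suffices to find $M_A$ for $A=A(t)$ with $p\bar q(t)\sim K$. For such a set, $t\sim(1+r)L$, $|A|/K\to1$ in probability, and $A$ is independent of $R$.

*Step 2: an upper bound.* For any set $A'$, let $J_{A'}=G_{A'}\Sigma_{A'A'}^{-1}G_{A'}^\top$, which increases with $A'$. For a fixed $A'$ of size $k$, its trace is $\chi^2_{dk}$. Apply Fact 2 with $x=k\log(ep/k)+k$, and take a union bound. For any $k\sim K$,
$$\max_{|A'|\le k}\operatorname{tr}J_{A'}\le2KL\{1+o_p(1)\}.\tag{9}$$

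*Step 3: a lower bound.* Put $x_j=\operatorname{sgn}(G_j^+)1\{j\in A\}$ and $v_0=(1,1,0,\dots,0)^\top/\sqrt2$. By the Cauchy–Schwarz inequality,
$$v_0^\top J_Av_0\ge\frac{(\sum_jx_jG_j^+)^2}{x^\top\Sigma x}.\tag{10}$$
Since $P(D_j<-t)\le e^{-t/(1-\hat r)}=o(K/p)$, all but $o_p(K)$ members of $A$ have $D_j>t$. For these, $(G_j^+)^2>2t/(1+\hat r)$. The numerator in (10) is thus at least $2K^2L\{1-o_p(1)\}$.

For the denominator, apply Mehler's formula to $x_j$. Here $w_0=0$ and $\sum_\ell w_\ell=\bar q(t)$. Hölder's inequality gives $w_\ell=O\{\bar q(t)^{3/2}\}$ for each fixed $\ell$. Hence
$$\mathbb E\,x^\top\Sigma x\le p\bar q(t)+c_0p\sum_{\ell\ge1}w_\ell\rho_0^{\ell-1}=K\{1+o(1)\}.$$
On the other hand, (9) and (10) force $x^\top\Sigma x\ge K\{1-o_p(1)\}$. For a nonnegative variable, these two bounds imply $x^\top\Sigma x/K\to1$ in probability.

So $v_0^\top J_Av_0\ge2KL\{1-o_p(1)\}$. As $J_A$ is positive semidefinite, comparison with (9) gives $J_A=2KL\{v_0v_0^\top+o_p(1)\}$. Fact 1 and Step 1 now yield
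$$M_S=2\gamma_n\{v_0v_0^\top+o_p(1)\}.$$
Since $Fv_0\to v/\sqrt{2(1+r)}$, Lemma 1 gives (4).

*Step 4: the estimate.* Let $\alpha=F^\top(1,\hat\theta_X)^\top$ and $\beta=F^\top(0,1)^\top$. Then $\alpha^\top\beta=0$, $|\alpha|\to1/\varsigma$ and $|\beta|\to1/\sigma$. For every set $A'$, Lemma 1 gives
$$\hat\theta_{X\cup A'}-\hat\theta_X=-\frac{\alpha^\top M_{A'}\beta}{|\beta|^2+\beta^\top M_{A'}\beta}.$$
Taking $A'=S$ proves (5).

For (b), orthogonality gives $|\alpha^\top M_{A'}\beta|\le\frac12|\alpha||\beta|\operatorname{tr}M_{A'}$. Apply Fact 1, and Fact 3 with $x^2=4KL=o(n)$, to all sets of size $K$. With (9) and monotonicity, a union bound shows that $\max_{|A'|\le K}\operatorname{tr}M_{A'}\le2\gamma_n\{1+o_p(1)\}$. This proves (b).

*Step 5: the standard error.* For any adjustment set $A'$,
$$\mathrm{se}(\hat\theta_{A'})^2=\frac{\det\hat\Omega_{A'}}{(n-|A'|-2)(\hat\Omega_{A'})_{22}^2}.$$
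By (4), $\sqrt n\,\mathrm{se}(\hat\theta_{X\cup S})$ is always $O_p(1)$, and it tends to $\sigma/\varsigma$ when $\gamma_n\to0$. Corollary 3 now follows from (5). ∎

### B.2 Proof of Theorem 4

Setting $\kappa=\mu=0$ in case (a) lets us treat both cases together. It suffices to fix the exposures and outcomes, assume $\sqrt n\,\hat r\to x$, and prove that $T_S\to\mathcal N(ax,b^2)$.

*Step 1: coordinates.* Use the centred form of Lemma 1, and put $m=n-3$. The direction of each centred column is uniform on the sphere in $\mathbb R^{m+2}$. Let $2V_j/m$ be the squared length of its first two coordinates, and let $\Theta_j$ be twice their polar angle. Then $V_j$ has density $(1-2v/m)_+^{m/2-1}$ on $v>0$. The angle $\Theta_j$ and the direction of $R_j$ are uniform, and all three are independent.

The Bross score is proportional to $V_j|\hat r+\sin\Theta_j|$. Rescale the columns so that $|R_j|=1$, which leaves $M_S$ unchanged. With $\tilde V_j=V_j/(1-2V_j/m)$,
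$$J:=G_SG_S^\top=\frac1m\sum_{j\in S}\tilde V_j\begin{pmatrix}1+\cos\Theta_j&\sin\Theta_j\\ \sin\Theta_j&1-\cos\Theta_j\end{pmatrix}.$$

*Step 2: moments under selection.* Let $t=t_n$ either converge to a positive limit or diverge with $t^2=o(n)$. Define the events $\mathcal A=\{V|\hat r+\sin\Theta|>t\}$ and $\mathcal A_0=\{V_0|\sin\Theta|>t\}$. For bounded $f$ and $k=0,\dots,4$, we claim that
$$\mathbb E\{\tilde V^kf(\Theta)1_{\mathcal A}\}=\mathbb E\{V_0^kf(\Theta)1_{\mathcal A_0}\}+o\{t^kP(\mathcal A_0)\},\tag{11}$$
$$\mathbb E(\tilde V\sin\Theta\,1_{\mathcal A})=\{1+o(1)\}\,\hat r\,\tfrac2\pi t^2k_1(t).\tag{12}$$

We first record the limiting quantities. The substitution $|\sin\Theta|=1/\cosh z$ shows that $V_0|\sin\Theta|$ has density $(2/\pi)k_0$. It also gives the first identity below, and integration by parts gives the second:
$$\begin{aligned}\mathbb E(V_01_{\mathcal A_0})&=P(\mathcal A_0)+\tfrac2\pi tk_0(t),\\ \mathbb E(V_0^2\sin^2\Theta\,1_{\mathcal A_0})&=\mathbb E(V_01_{\mathcal A_0})+\tfrac2\pi t^2k_1(t).\end{aligned}\tag{13}$$
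As $t\to\infty$, we have $P(\mathcal A_0)\sim(2/\pi)k_0(t)\sim(2/\pi)k_1(t)=e^{-t\{1+o(1)\}}$. It follows that $\mathbb E(V_0^k\mid\mathcal A_0)=O(t^k)$.

To prove (11), note that
$$\mathbb E(\tilde V^k1_{\mathcal A}\mid\Theta)=\Psi_k(\hat r+\sin\Theta),\qquad\Psi_k(z)=\int_{t/|z|}^\infty v^k(1-2v/m)_+^{m/2-1-k}\,dv.$$
For large $m$ the integrand is at most $v^ke^{-0.9v}$. If $t$ converges, (11) follows by dominated convergence.

If $t\to\infty$, the angles with $|\sin\Theta|<1/3$ and the values $v>4t$ contribute $O(e^{-2t})$. Elsewhere the integrand is $\{1+o(1)\}v^ke^{-v}$ uniformly, because $t^2=o(m)$. The lower limit is $t/|\sin\Theta|+o(1)$ uniformly, because $\hat rt\to0$. This proves (11).

For (12), $\Psi_1$ is even, so $\mathbb E\{\sin\Theta\,\Psi_1(\sin\Theta)\}=0$. The left side of (12) therefore equals
$$\hat r\int_0^1\mathbb E\{\sin\Theta\,\Psi_1'(\sin\Theta+\tau\hat r)\}\,d\tau,\qquad\Psi_1'(z)=\frac{t^2}{z^3}\Big(1-\frac{2t}{m|z|}\Big)_+^{m/2-2}.$$
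We have $|\Psi_1'(z)|\le t^2|z|^{-3}e^{-0.9t/|z|}$ for large $m$. The same two arguments show that the integral is asymptotic to
$$\mathbb E\big(t^2\sin^{-2}\Theta\;e^{-t/|\sin\Theta|}\big)=\tfrac2\pi t^2k_1(t).$$

*Step 3: the limit of $J$.* Let $\hat t$ be the $(K+1)$st largest of the $V_j|\hat r+\sin\Theta_j|$. The tail probability at $\hat t$ has the $\mathrm{Beta}(K+1,p-K)$ law, so it equals $(K/p)\{1+o_p(1)\}$. By (11) with $k=0$, $\hat t/L\to1$ in case (a) and $\hat t\to t$ in case (b). In case (a), $L^2=o(n)$ because $K\to\infty$, so Step 2 applies.

Given $\hat t$, the selected pairs $(V_j,\Theta_j)$, taken in random order, are i.i.d. from their law conditional on $\mathcal A$. By (11)–(13), $J_{11}$ and $J_{22}$ tend to $\mu$. The conditional mean and variance of $\sqrt nJ_{12}$ tend to $(\lambda-\mu)x$ and $\lambda$. The sum of the fourth moments of its terms is $O(K\hat t^4/n^2)\to0$. Lyapunov's theorem gives
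$$J\to\mu I,\qquad\sqrt nJ_{12}\to\mathcal N\{(\lambda-\mu)x,\lambda\}.\tag{14}$$
The second moment calculation also gives $\sum_{j\in S}G_{1j}^2G_{2j}^2=O_p(1/n)$.

*Step 4: from $J$ to $M_S$.* The columns of $R_S$ are independent uniform unit vectors, independent of $G_S$. Multiply them by independent $\chi_m$ variables $\ell_1,\dots,\ell_K$ to obtain a standard normal matrix, and let $H$ be its inverse Gram matrix. Then
$$(R_S^\top R_S)^{-1}=mH+\Delta,\qquad\Delta_{jk}=(\ell_j\ell_k-m)H_{jk}.$$
By Fact 1 with $d=2$, $\mathbb EH_{11}^4=O(n^{-4})$ and $\mathbb EH_{12}^4=O(n^{-6})$. Since $\mathbb E(\ell_j\ell_k-m)^4=O(n^2)$, we get $\mathbb E\Delta_{11}^2=O(n^{-1})$ and $\mathbb E\Delta_{12}^2=O(n^{-2})$.

The law of $\Delta$ is invariant under conjugation by signed permutations. Its diagonal entries are thus exchangeable, and its entries above the diagonal are centred and uncorrelated. For fixed vectors $\alpha$ and $\beta$, it follows that
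$$\mathbb E(\alpha^\top\Delta\beta)^2=O\Big\{\frac{(\alpha^\top\beta)^2+\sum_j\alpha_j^2\beta_j^2}n+\frac{|\alpha|^2|\beta|^2}{n^2}\Big\}.$$
Apply this to the rows of $G_S$. By Step 3, $G_S\Delta G_S^\top$ has diagonal entries $O_p(n^{-1/2})$ and off-diagonal entry $O_p(n^{-1})$.

By Fact 1, $mG_SHG_S^\top=mJ^{1/2}\mathcal W^{-1}J^{1/2}$, where $\mathcal W\sim\mathrm{Wishart}_2(m-K+2,I)$ is independent of $J$. Write $(m-K+2)\mathcal W^{-1}=I+\Xi$. Then $\Xi=O_p(n^{-1/2})$ and $\sqrt n\,\Xi_{12}\to\mathcal N\{0,1/(1-\kappa)\}$. The off-diagonal entry of $J^{1/2}(I+\Xi)J^{1/2}$ is $J_{12}+\mu\Xi_{12}+o_p(n^{-1/2})$. With (14), this gives
$$M_S\to\frac{\mu}{1-\kappa}I,\qquad(1-\kappa)\sqrt n\,(M_S)_{12}\to\mathcal N\Big\{(\lambda-\mu)x,\ \lambda+\frac{\mu^2}{1-\kappa}\Big\}.$$

*Step 5: the statistic.* By Lemma 1, the sample partial correlation of $E$ and $O$ given $C_S$ is $\hat r_S=-\Pi_{12}/\sqrt{\Pi_{11}\Pi_{22}}$, where $\Pi=\hat\Gamma^{-1/2}(I+M_S)\hat\Gamma^{-1/2}$. Expanding in $\hat r=O(n^{-1/2})$ gives
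$$\hat r_S=\hat r-\frac{1-\kappa}{1-\kappa+\mu}(M_S)_{12}+o_p(n^{-1/2}).$$
Since $T_S=\sqrt{n-K-2}\;\hat r_S/\sqrt{1-\hat r_S^2}$, we conclude that $T_S\to\mathcal N(ax,b^2)$. Averaging over $x\sim\mathcal N(h,1)$ proves both cases. ∎
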